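\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Rset}{\mathbb R}
\newcommand{\Cset}{\mathbb C}
\newcommand{\Tset}{\mathbb T}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\W}{\mathcal W}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\imag}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Exact null controllability, finite spectrum assignment and a delay-free normal form for neutral type systems}
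\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear autonomous systems of neutral type with finitely many point delays in the derivative, not necessarily commensurate, with $L_2$ distributed kernels, and with any number of undelayed inputs. We prove that such a system is exactly null controllable from $H^1$ initial states if and only if a state feedback and an invertible change of variables, both causal and of finite memory, reduce it to a controllable system without delays. This property is also equivalent to finite spectrum assignability, and it implies flatness. The memory may have to exceed the delay of the system. If the neutral delays are not commensurate, the feedback may need countably many point delays. For point delays and piecewise exponential-polynomial kernels, two rank conditions suffice. In particular, a retarded system with arbitrary point delays is finite spectrum assignable if and only if it is spectrally controllable. Transposition gives the corresponding results for final observability and observers.
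\end{abstract}

\noindent\textbf{Keywords:} Exact null controllability, finite spectrum assignment, feedback equivalence, final observability, neutral type system.

\section{Introduction}

The object of this paper is the control system of neutral type
\begin{equation}\label{eq:sys}
\dot z(t)=\sum_{j=1}^{\nu}A_{-j}\dot z(t-h_j)+Lz_t+Bu(t),
\end{equation}
where
$$
Lz_t=\int_{-h}^0\left[A_2(\theta)\dot z(t+\theta)+A_3(\theta)z(t+\theta)\right]\dd\theta .
$$
Here $z(t)\in\Rset^n$, $u(t)\in\Rset^m$, $\rank B=m\ge1$, and the entries of $A_2$, $A_3$ belong to $L_2(-h,0)$. The delays $h_j\in(0,h]$ are arbitrary. Every bounded operator from $H^1(-h,0;\Rset^n)$ to $\Rset^n$ has the form of $L$. We say that $L$ is of \emph{measure type} if $Lz_t=\int \dd A(\theta)z(t+\theta)$ for a finite matrix measure on $[-h,0]$. Thus \eqref{eq:sys} includes the classical retarded systems, with point or distributed delays. Its characteristic matrix is
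$$
\Delta(\lambda)=\lambda N(\lambda)-\int_{-h}^0\e^{\lambda\theta}\left[\lambda A_2(\theta)+A_3(\theta)\right]\dd\theta,
\qquad N(\lambda)=I-\sum_{j=1}^\nu A_{-j}\e^{-h_j\lambda}.
$$

We want to know which property of feedback corresponds to exact null controllability of \eqref{eq:sys}. In finite dimension the answer is pole assignment \cite{Wonham}. For one neutral delay, Rabah, Sklyar and Barkhayev \cite{RSB} characterized complete stabilizability by two rank conditions and conjectured that it is the answer here. We show that the answer is a stronger property: \emph{the delays can be removed}. The system is exactly null controllable from $H^1$ if and only if
\begin{equation}\label{eq:fact}
\Delta(\lambda)-BF(\lambda)=(\lambda I-A^0)\Phi(\lambda),\qquad \det\Phi(\lambda)\equiv1,
\end{equation}
where $F$ is a feedback and $\Phi$ is a change of variables, both of finite memory, and the pair $(A^0,B)$ is controllable. With $u=Fz+v$ and $\xi=\Phi z$, equation \eqref{eq:sys} becomes
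\begin{equation}\label{eq:ode}
\dot\xi(t)=A^0\xi(t)+Bv(t).
\end{equation}
Any $A^0$ such that $(A^0,B)$ is controllable can be prescribed. In particular, null controllability is equivalent to the possibility of giving the closed loop an arbitrary finite spectrum.

The finite spectrum assignment problem was posed by Manitius and Olbrot \cite{MO}, who observed that spectral controllability is necessary. Sufficiency was proved for retarded systems with commensurate delays by Watanabe \cite{Watanabe}; see \cite{GL} for the algebraic theory and \cite{MK} for neutral systems with commensurate delays. These works rely on polynomials in a single delay operator. For several independent point delays, the Quillen--Suslin theorem gives flatness under a rank condition in which the delay operators are treated as independent variables \cite{FM}. This is much more restrictive than spectral controllability. A reduction to a system without delays is classical when only the input is delayed \cite{Artstein}. As far as we know, neither a criterion of finite spectrum assignability nor the form \eqref{eq:fact} was available for general noncommensurate or distributed state delays.

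Null controllability has been derived from rank conditions for several classes of systems \cite{Colonius,OP,MM,BRS}, and exact controllability is characterized in \cite{RS}. The relation between controllability, B\'ezout identities and corona conditions is also well established \cite{Yamamoto,VZ}. With several inputs, however, a B\'ezout identity does not by itself produce a feedback. One has to complete a rectangular matrix to a square matrix with constant determinant, keeping the memory finite and the closed loop well posed. The two completion results below, Propositions \ref{pr:dist} and \ref{pr:atom}, are the core of the paper.

Section \ref{sec:prel} contains these results. In Section \ref{sec:main} we prove the normal form theorem and its consequences. Section \ref{sec:obs} deals with final observability, and Section \ref{sec:ex} gives examples.

\section{Preliminary results}\label{sec:prel}

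We put $\rho(\lambda)=\max\{0,-\real\lambda\}$. For $1\le k<n$ we write $\Pi=(I_k\ \ 0)$ for the $k\times n$ matrix which selects the first $k$ rows. A matrix belongs to a set of functions if its entries do. An \emph{elementary matrix} differs from $I$ in one off-diagonal entry. The letters $c,C,\kappa$ stand for positive constants which may change from line to line.

\subsection{Symbols of finite memory}

Let $\M$ be the ring of Laplace transforms of real finite measures with bounded support in $[0,\infty)$. Let $\W\subset\M$ correspond to purely atomic measures, and $\W_0\subset\W$ to those without an atom at $0$. Let $\J$ be one of two ideals of $\M$: the ideal $\J_2$ given by $L_2$ densities, or the ideal $\J_{BV}$ given by densities of bounded variation. We put
$$
\J'=\J+\lambda\J .
$$
These symbols act on functions of time, a measure by convolution and $\lambda$ by differentiation. For $\J=\J_2$, the set $\J'$ consists of the symbols of operators like $L$, with any finite memory. For $\J=\J_{BV}$ it equals $\M$. In both cases $\J'$ is an $\M$-module, and it contains $\M$, because $\delta_0=\phi'+\mathbf 1_{[0,1]}$ for $\phi=(1-t)\mathbf 1_{[0,1]}$.

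Finally, $\E\supset\M$ is the ring of entire functions, real on $\Rset$, such that $|f(\lambda)|\le C\e^{\kappa\rho(\lambda)}$ for some $C,\kappa$. By Cauchy's inequality $\E$ is closed under differentiation.

\begin{lemma}\label{le:basic}
\begin{enumerate}
\item[(a)] If $f\in\J$ and $g\in\E$, then $f^2g\in\J$.
\item[(b)] If $g\in\M$, $f\in\lambda g+\J'$ and $f(\mu)=0$ for a real $\mu$, then $f/(\lambda-\mu)\in g+\J$.
\item[(c)] Let $\mu_1,\dots,\mu_n$ be distinct real numbers and $S_1,\dots,S_n\in SL_n(\Rset)$. There is $E\in I+\J$ with $\det E=1$ and $E(\mu_i)=S_i$. If $\Pi S_i=\Pi$ for all $i$, one can have $\Pi E=\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Paley--Wiener theorem gives $\J_2\E\subset\J_2$. If $f\in\J_{BV}$, then also $\lambda f^2g=(\lambda f)(fg)\in\J_2$. So the density of $f^2g$ is in $H^1$ and has bounded variation.

(b) Write $f=(\lambda-\mu)(g+f_1)+f_0$ with $f_0,f_1\in\J$, and let $\phi$ be the density of $f_0$. Since $f_0(\mu)=0$, the absolutely continuous function $\int_0^t\e^{\mu(t-s)}\phi(s)\dd s$ has bounded support. Its transform is $f_0/(\lambda-\mu)$.

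(c) Choose $\phi_i\in\J$ with $\phi_i(\mu_j)=\delta_{ij}$. Write $S_i$ as a product of elementary matrices and multiply their off-diagonal entries by $\phi_i$. The product of all these matrices, over all $i$, is $E$. If $\Pi S_i=\Pi$, the off-diagonal entries can be taken in the last $n-k$ rows.
\end{proof}

\subsection{Completion of matrices with distributed entries}

\begin{definition}
A $k\times n$ matrix function $P$ is \emph{nondegenerate} if, for some $c,\kappa>0$,
$$
|wP(\lambda)|\ge c\,\e^{-\kappa\rho(\lambda)}|w|
$$
for all $\lambda\in\Cset$ and all complex rows $w$.
\end{definition}

The first lemma is a corona theorem, proved by H\"ormander's method \cite{Hormander}. We give the proof because no polynomial loss along vertical lines is allowed here.

\begin{lemma}\label{le:bezout}
Let $g_1\in1+\J$ and $g_2\in\J$, and let the row $(g_1,g_2)$ be nondegenerate. Then $g_1b_1+g_2b_2=1$ for some $b_1\in1+\J$ and $b_2\in\J$.
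\end{lemma}

\begin{proof}
Take $a>0$ such that $|g_1|\ge1/2$ for $\real\lambda\ge a$. Let $\chi$ be a smooth function of $\real\lambda$, equal to $1$ for $\real\lambda\le a$ and to $0$ for $\real\lambda\ge a+1$. Put
$$
\alpha_2=\frac{\chi\,\overline{g_2}}{|g_1|^2+|g_2|^2},\qquad
\alpha_1=\frac{1-\alpha_2g_2}{g_1},\qquad
\psi=\alpha_1\bar\partial\alpha_2-\alpha_2\bar\partial\alpha_1 .
$$
For $\real\lambda\le a$ we have $\alpha_1=\overline{g_1}/(|g_1|^2+|g_2|^2)$. Hence the three functions are smooth and bounded by $C\e^{\kappa\rho}$, and $\psi=0$ for $\real\lambda\ge a+1$. From $g_1\alpha_1+g_2\alpha_2=1$ we get $g_1\psi=\bar\partial\alpha_2$ and $g_2\psi=-\bar\partial\alpha_1$. The function
$$
G(\zeta)=\frac{\e^{-\kappa\zeta}}{\pi\zeta}\left(\frac{1-\e^{-\zeta}}{\zeta}\right)^2
$$
is a fundamental solution of $\bar\partial$. For $\real\mu\le a+1$,
$$
|G(\lambda-\mu)\psi(\mu)|\le \frac{C\e^{(\kappa+2)\rho(\lambda)}}{|\lambda-\mu|(1+|\lambda-\mu|)^2}.
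$$
Therefore $\eta=G*\psi$ satisfies $\bar\partial\eta=\psi$ and $|\eta|\le C\e^{(\kappa+2)\rho}$. The functions $a_1=\alpha_1+g_2\eta$ and $a_2=\alpha_2-g_1\eta$ are entire, and $g_1a_1+g_2a_2=1$. After replacing $a_i(\lambda)$ by $(a_i(\lambda)+\overline{a_i(\bar\lambda)})/2$ we have $a_i\in\E$.

Now let $f=1-g_1\in\J$. Since $1=g_1(1+f)+f^2$, we may take $b_1=1+f+f^2a_1$ and $b_2=f^2a_2$, by Lemma \ref{le:basic}(a).
\end{proof}

The next lemma is a quantitative form of the general position argument behind Serre's splitting theorem \cite{Serre}: two generic functions of one complex variable have no common zero.

\begin{lemma}\label{le:generic}
Let $n\ge3$ and let $f\in(1,0,\dots,0)+\J$ be a nondegenerate row of length $n$. There are numbers $t_{ij},t'_{ij}\in[0,1]$ such that the functions
$$
g_i=f_i+\sum_{j=3}^n(t_{ij}+t'_{ij}\e^{-\lambda})f_j,\qquad i=1,2,
$$
form a nondegenerate row $g$.
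\end{lemma}

\begin{proof}
Choose the numbers $t_{ij},t'_{ij}$ at random, independently and uniformly. Cover the plane by the closed unit squares $Q$ with integer vertices, and call $r=1+\max_Q\rho$ the \emph{level} of $Q$. Call $Q$ \emph{bad} if at some point of $Q$
$$
|f_1-1|+(1+|\e^{-\lambda}|)\sum_{j\ge3}|f_j|>1/2 .
$$
Outside the bad squares $|g_1|\ge1/2$, whatever the parameters.

A function $\phi\in\J_2$ tends to zero at infinity in the closed right half-plane. By Plancherel's theorem, $\int|\phi(s+\mathrm iy)|^2\dd y\le C\e^{\kappa\rho(s)}$. By the mean value inequality, $\max_Q|\phi|^2$ is at most a constant times the integral of $|\phi|^2$ over the concentric square of side $3$. Apply this to $f_1-1$, $f_j$ and $\e^{-\lambda}f_j$. We find a constant $C_0\ge1$ such that there are at most $\e^{C_0r}$ bad squares of level $r$. We may also assume that on each of them, for all values of the parameters,
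$$
|f|\ge\e^{-C_0r},\qquad |g'|\le\e^{C_0r},\qquad \e^{-C_0r}\le|\e^{-\lambda}|\le\e^{C_0r}.
$$
There is then a constant $C_1$, independent of the square, such that $|g(\lambda)|>2\e^{-C_1r}$ whenever $\max_{j\ge3}|f_j(\lambda)|\le\e^{-C_1r}$.

Fix a bad square $Q$, a point $\lambda\in Q$ and $0<\delta\le\e^{-C_1r}$. The inequality $|g(\lambda)|\le2\delta$ is possible only if $|f_j(\lambda)|>\e^{-C_1r}$ for some $j\ge3$. Fix such a $j$, and all the parameters with a different second index. For $i=1,2$, the number $t_{ij}+t'_{ij}\e^{-\lambda}$ must then lie in a given disc of radius $R=2\delta\e^{C_1r}$. These two events are independent, and each has probability at most
$$
\min\left\{2R,\ \frac{\pi R^2}{|\imag\e^{-\lambda}|}\right\}\le\pi R^{4/3}\,|\imag\e^{-\lambda}|^{-1/3}.
$$
Consequently
$$
\mathrm{Prob}\{|g(\lambda)|\le2\delta\}\le\e^{C_2r}\delta^{8/3}\,|\sin\imag\lambda|^{-2/3}.
$$
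Integrating over $Q$, we see that the expected area of the set $\{\lambda\in Q:|g(\lambda)|\le2\delta\}$ is at most $\e^{C_3r}\delta^{8/3}$. If $\min_Q|g|\le\delta$, this set contains a quarter of a disc of radius $\delta\e^{-C_0r}$. Hence
$$
\mathrm{Prob}\{\min\nolimits_Q|g|\le\delta\}\le\e^{C_4r}\delta^{2/3}.
$$
Take $\delta=\e^{-\kappa r}$. For large $\kappa$ the sum of these probabilities over all bad squares is at most $\sum_{r\ge1}\e^{(C_0+C_4-2\kappa/3)r}<1$. So for some parameters $|g|\ge\e^{-\kappa r}$ on every bad square. Since $r\le2+\rho(\lambda)$ on $Q$, the row $g$ is nondegenerate.
\end{proof}

\begin{proposition}\label{pr:dist}
Let $1\le k<n$ and let $P\in\Pi+\J$ be a nondegenerate $k\times n$ matrix. There is an $n\times n$ matrix $U\in I+\J$ with $\det U=1$ and $\Pi U=P$.
\end{proposition}

\begin{proof}
The first row $f$ of $P$ is nondegenerate. Let $e_1=(1,0,\dots,0)$. By Lemma \ref{le:generic} there is $V_0\in SL_n(\M)$, with the same first two rows as $I$, such that $fV_0=(g_1,g_2,f_3,\dots,f_n)$ and $(g_1,g_2)$ is nondegenerate. For $n=2$ we take $V_0=I$. With $b_1,b_2$ from Lemma \ref{le:bezout}, put
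$$
V_1=\diag\left(\begin{pmatrix}b_1&-g_2\\ b_2&g_1\end{pmatrix},\,I_{n-2}\right).
$$
Then $fV_0V_1=(1,0,f_3,\dots,f_n)$. Subtracting multiples of the first column, we get $fV_0V_1V_2=e_1$ with $V_2\in I+\J$ and $\det V_2=1$. The matrix $V=V_0V_1V_2V_0^{-1}$ belongs to $I+\J$, has determinant $1$, and satisfies $fV=e_1$.

If $k=1$ we take $U=V^{-1}$. Otherwise
$$
PV=\begin{pmatrix}1&0\\ p&P'\end{pmatrix},\qquad p\in\J,\quad P'\in(I_{k-1}\ \ 0)+\J .
$$
Since $(-w'p,\,w')PV=(0,\,w'P')$ and $V^{-1}\in\M$, the matrix $P'$ is nondegenerate. By induction on $k$ it has a completion $U'$. If $\tilde p$ is the column $p$ extended by zeros, then
$$
U=\begin{pmatrix}1&0\\ \tilde p&U'\end{pmatrix}V^{-1}
$$
has the required properties.
\end{proof}

\subsection{Completion of matrices with point delays}

For noncommensurate delays the completion is constructed separately on a right and on a left half-plane, and the two solutions are then matched. This meets a topological obstruction, which disappears when fractions of the delays are allowed.

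Let $\Tset^d$ be the torus of points $\zeta\in\Cset^d$ with $|\zeta_i|=1$. A matrix function on $\Tset^d$ is called \emph{symmetric} if $T(\bar\zeta)=\overline{T(\zeta)}$. We use two classical facts. First, the inclusion of $SL_m(\Cset)$ in $SL_{k+m}(\Cset)$ is injective on rational homology. Second, an element of a homotopy group of a connected Lie group has finite order if its image in rational homology vanishes. The latter is the Cartan--Serre theorem; see \cite[Appendix]{MilnorMoore}.

\begin{lemma}\label{le:top}
Let $T:\Tset^d\to SL_m(\Cset)$ be continuous and symmetric, and let $\diag(I_k,T)$ be null-homotopic in $SL_{k+m}(\Cset)$. Then, for some integer $l\ge1$, the map $\zeta\mapsto T(\zeta_1^l,\dots,\zeta_d^l)$ is homotopic to $I$ through symmetric maps.
\end{lemma}

\begin{proof}
The map $T$ induces zero on rational homology in positive degrees. This property is preserved by homotopies and by the substitutions $\zeta\mapsto\zeta^l$.

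Let $X_j$ be the set of points with at least $d-j$ coordinates equal to $1$. Since $SL_m(\Rset)$ is connected, we may assume that $T=I$ on $X_0$. Suppose that $T=I$ on $X_{j-1}$. The set $X_j$ is a finite union of $j$-dimensional tori $Y$. Each of them is parametrized by a cube $[0,2\pi]^j$ on whose boundary $T=I$. So $T$ defines an element $o_Y\in\pi_j(SL_m(\Cset))$. Its image in rational homology is $T_*[Y]=0$. Hence there is $l$ such that $l\,o_Y=0$ for all $Y$.

The map $T(\zeta^{2l})$ equals $I$ on the boundary of the half-cube $[0,\pi]\times[0,2\pi]^{j-1}$, and represents there the element $l(2l)^{j-1}o_Y=0$. Contract it on this half-cube, keeping the boundary fixed, and define the contraction on the other half by symmetry. This gives a symmetric homotopy on $X_j$. It extends to a symmetric homotopy on $\Tset^d$. Indeed, $X_j$ is a subcomplex of the cell decomposition by products of half-circles and points $\pm1$, and conjugation permutes freely the cells of positive dimension. After $d$ such steps the lemma follows.
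\end{proof}

Let $\Gamma\cong\mathbb Z^d$ be the subgroup of $\Rset$ generated by $h_1,\dots,h_\nu$. Its unimodular characters $\zeta$ form a torus $\hat\Gamma\cong\Tset^d$. For a sum $M(\lambda)=\sum_{\gamma\in\Gamma}M_\gamma\e^{-\gamma\lambda}$ we write
$$
M[s,\zeta]=\sum_\gamma M_\gamma\e^{-\gamma s}\zeta(\gamma),\qquad s\in\Rset,\quad\zeta\in\hat\Gamma .
$$

\begin{proposition}\label{pr:atom}
Let $M(\lambda)=\Pi+\sum_{j=1}^\nu M_j\e^{-h_j\lambda}$ be a real $k\times n$ matrix, $1\le k<n$, such that $\rank M[s,\zeta]=k$ for all $s$ and $\zeta$. There is an $n\times n$ matrix $U\in I+\W_0$ with $\det U=1$ and $\Pi U=M$. If all $h_j$ are integer multiples of $\gamma>0$, then $U$ can be taken polynomial in $\e^{-\gamma\lambda}$.
\end{proposition}

\begin{proof}
It is enough to find $U$ invertible over $\W$ with $\Pi U=M$. Indeed, $\det U$ is then an entire function of exponential type without zeros, bounded together with its inverse on the right half-plane. So it is constant, and we multiply $U$ on the left by the inverse of its constant term.

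In the commensurate case, $M$ is a polynomial matrix in $w=\e^{-\gamma\lambda}$ of full rank for all $w\in\Cset$. Its Smith form gives the completion.

In the general case let $a>0$, and let $\A$ be the real Banach algebra of series $\sum_{\gamma\in\Gamma}c_\gamma\e^{-\gamma\lambda}$ with finite norm $\sum|c_\gamma|\e^{a\gamma}$. We regard $f\in\A$ as the symmetric function $f[-a,\cdot]$ on the torus. Let $\A^+$, $\A^-$ and $\K$ be the subrings of series whose exponents $\gamma$ are, respectively, nonnegative, nonpositive and bounded above. Note that $\A^-\subset\K$ and $\A^+\cap\K\subset\W$. Put $m=n-k$.

\emph{Step 1: the left half-plane.} Write $M=(M'\ M'')$ with $M'$ square. The constant term of $\det M'$ is $1$. The matrix
$$
U_-=\begin{pmatrix}M'&M''\\ 0&\diag(1/\det M',1,\dots,1)\end{pmatrix}
$$
has determinant $1$. It is therefore a product of elementary matrices over the field of quotients of finite sums. A nonzero finite sum is invertible in $\K$ for all large $a$, because the term with the largest exponent dominates the others in norm. Fix $a$ so large that all the elementary factors of $U_-$ have entries in $\K$. Then $U_-\in SL_n(\K)$ and $\Pi U_-=M$. Shrinking the off-diagonal entries of the factors to zero, we see that $U_-$ is null-homotopic on the torus.

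\emph{Step 2: the right half-plane.} This step is known; compare \cite{BRSp}. By \cite{AS}, the characters of the complexification of $\A^+$ are the constant term and the maps $f\mapsto f[s,\zeta]$ with $s\ge-a$. By assumption the maximal minors of $M$ do not all vanish at any of them. So they generate the unit ideal, and $MY=I_k$ for some matrix $Y$. Taking the real parts of its coefficients, we get $Y\in\A^+$.

The shifts $M^t=M(\cdot+t)$ and $Y^t=Y(\cdot+t)$ are norm continuous for $t\in[0,\infty]$, and $M^\infty=\Pi$. For $t'$ close to $t$,
$$
M^{t'}=M^t\bigl(I+Y^t(M^{t'}-M^t)\bigr),
$$
and the last factor is invertible over $\A^+$. By compactness of $[0,\infty]$ we obtain $M=\Pi U_+$ with $U_+$ invertible over $\A^+$. Dividing its last row by its determinant, we may assume $\det U_+=1$. The shifts of $U_+$ show that it is null-homotopic on the torus.

\emph{Step 3: the transition matrix.} We have
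$$
\Lambda=U_-U_+^{-1}=\begin{pmatrix}I_k&0\\ Z&T\end{pmatrix},\qquad T\in SL_m(\A).
$$
The map $\Lambda$ is null-homotopic, and so is $\diag(I_k,T)$. Take $l$ from Lemma \ref{le:top} and replace $\Gamma$ by $l^{-1}\Gamma$ in the definition of all the rings. On the torus this is the substitution $\zeta\mapsto\zeta^l$. Thus $T$ is now joined to $I$ by a symmetric homotopy.

Approximate this homotopy uniformly by a polygonal path from $T$ to $I$ whose interior vertices are Fej\'er means. These have real coefficients, by symmetry. By Wiener's lemma the path consists of matrices invertible over $\A$. Dividing the last row by the determinant, we get a path in $SL_m(\A)$. Hence $T$ is a product of matrices of $SL_m(\A)$ close to $I$. By Gaussian elimination, each of them is a product of elementary matrices over $\A$.

It follows that $\Lambda$ is a product of elementary matrices with off-diagonal entries in the last $m$ rows. Replace these entries by sufficiently close finite sums. We obtain $\tilde\Lambda\in SL_n(\K)$ such that
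$$
\Pi\tilde\Lambda=\Pi,\qquad \tilde\Lambda^{-1}\Lambda=I+R,\qquad \Pi R=0,\qquad \|R\|\le1/4 .
$$

\emph{Step 4: matching.} We use the standard Wiener--Hopf factorization of a matrix close to $I$. Let $p_-$ and $p_+$ be the projections of $\A$ which keep the exponents $\gamma<0$ and $\gamma\ge0$, respectively. The equation $X=-p_-((I+X)R)$ is solved by iteration, and its solution satisfies $\|X\|\le1/3$ and $\Pi X=0$. Put
$$
\Lambda_-=I+X,\qquad\Lambda_+=I+p_+((I+X)R).
$$
Then $\Lambda_\pm$ is invertible over $\A^\pm$, $\Pi\Lambda_\pm=\Pi$, and $\Lambda_-(I+R)=\Lambda_+$. Therefore
$$
U:=\Lambda_-\tilde\Lambda^{-1}U_-=\Lambda_+U_+ .
$$
This matrix is invertible both over $\K$ and over $\A^+$, hence over $\W$, and $\Pi U=M$.
\end{proof}

\section{The neutral type system: normal form and spectrum assignment}\label{sec:main}

There is $a\ge1$ such that
\begin{equation}\label{eq:right}
\|\lambda^{-1}\Delta(\lambda)-I\|\le1/2,\qquad\real\lambda\ge a .
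\end{equation}
Consequently, for an initial function $\varphi\in H^1(-h,0;\Rset^n)$ and a forcing term $g\in L_2(0,T;\Rset^n)$ in place of $Bu$, equation \eqref{eq:sys} has a unique solution, and
\begin{equation}\label{eq:wp}
\|z\|_{H^1(-h,T)}\le C_T\left(\|\varphi\|_{H^1}+\|g\|_{L_2}\right).
\end{equation}

\begin{definition}
System \eqref{eq:sys} is \emph{exactly null controllable} if there is $T>h$ such that, for every $\varphi\in H^1(-h,0;\Rset^n)$, some control $u\in L_2(0,T;\Rset^m)$ gives $z=0$ on $[T-h,T]$.
\end{definition}

In the product space model of \cite{RS,RSB}, these initial states form the domain of the generator. The restriction is natural: for $\dot z(t)=\dot z(t-1)+u(t)$, no $L_2$ control removes a jump of the initial function.

\begin{definition}
A \emph{feedback} is an $m\times n$ matrix $F$ with entries in $\F=\lambda\W_0+\J'$. It acts by
\begin{equation}\label{eq:fb}
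(Fz)(t)=\sum_iF_{-i}\dot z(t-\theta_i)+\int_{-\ell}^0\left[F_2(\theta)\dot z(t+\theta)+F_3(\theta)z(t+\theta)\right]\dd\theta,
\end{equation}
where $0<\theta_i\le\ell<\infty$ and $\sum\|F_{-i}\|<\infty$. The number $\ell$ is its \emph{memory}.

A \emph{change of variables} is an $n\times n$ matrix $\Phi\in I+\W_0+\J$ with $\det\Phi\equiv1$.

The system is \emph{finite spectrum assignable} if every real monic polynomial of degree $n$ equals $\det(\Delta-BF)$ for some feedback $F$.
\end{definition}

Here $\J=\J_2$ unless otherwise stated. The matrix $\Delta-BF$ again satisfies \eqref{eq:right} for some $a$, so the closed loop is well posed. The inverse of a change of variables is its adjugate. It is therefore also causal and of finite memory.

Our main result is the following.

\begin{theorem}\label{th:main}
For system \eqref{eq:sys} the following statements are equivalent.
\begin{enumerate}
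\item[(i)] The system is exactly null controllable.
\item[(ii)] There are $c,\kappa>0$ such that, for all $\lambda\in\Cset$ and all complex rows $w$ with $wB=0$,
\begin{equation}\label{eq:H}
|w\Delta(\lambda)|\ge c\,(1+|\lambda|)\,\e^{-\kappa\rho(\lambda)}|w| .
\end{equation}
\item[(iii)] For every real matrix $A^0$ such that $(A^0,B)$ is controllable, there are a feedback $F$ and a change of variables $\Phi$ satisfying \eqref{eq:fact}.
\item[(iv)] The factorization \eqref{eq:fact} exists for one such matrix $A^0$.
\item[(v)] The system is finite spectrum assignable.
\end{enumerate}
Moreover, the feedback in (iii) and (v) can be chosen as follows. If all $A_{-j}$ vanish, the sum in \eqref{eq:fb} is absent. If the $h_j$ are integer multiples of $\gamma>0$, this sum is finite and the $\theta_i$ are integer multiples of $\gamma$. If $L$ is of measure type, so is the integral term of \eqref{eq:fb}.
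\end{theorem}

\begin{proof}
If $m=n$, then (ii) is void and (iii) holds with $\Phi=I$; statements (i) and (v) follow as below. So let $k=n-m\ge1$. After a constant change of coordinates, $B=\binom{0}{I_m}$. Put $P=\Pi\Delta$. A function $z$ is a trajectory for some control exactly when $Pz=0$ for $t>0$. Statement (ii) says that $P/(1+|\lambda|)$ is nondegenerate.

\medskip
(i)$\Rightarrow$(ii). By the open mapping theorem the null control can be chosen with $\|u\|\le C\|\varphi\|_{H^1}$, also for complex data. By \eqref{eq:right} we may assume $\real\lambda\le a$. Given $v\in\Cset^k$, start from the zero state and apply on $(0,1)$ the forcing term $g(t)=\e^{\lambda t}\binom v0$. Then steer the resulting state to zero. By \eqref{eq:wp} we obtain $z\in H^1(\Rset)$, supported in $[0,T+1]$, with $\|z\|_{H^1}\le C|v|$ and $Pz=\Pi g$. Taking Laplace transforms at the point $\lambda$ gives
$$
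P(\lambda)\hat z(\lambda)=v,\qquad(1+|\lambda|)|\hat z(\lambda)|\le C\e^{(T+1)\rho(\lambda)}|v| .
$$
Multiplying the first equality on the left by $v^*$, we get \eqref{eq:H} for $w=(v^*,0)$.

\medskip
(ii)$\Rightarrow$(iii). We take $\J=\J_{BV}$ if $L$ is of measure type, and $\J=\J_2$ otherwise. Thus $\Delta\in\lambda N+\J'$. By finite-dimensional pole assignment, some real matrix $A^1=A^0+BK$ has distinct real eigenvalues $\mu_1,\dots,\mu_n$. Let $D(\lambda)=\diag(\lambda-\mu_i)$.

\emph{Step 1: the neutral term.} By Kronecker's theorem, every $\zeta\in\hat\Gamma$ is a limit of characters $\gamma\mapsto\e^{-\mathrm i\gamma y}$ along a sequence $y\to\infty$. Along this sequence $\Delta(s+\mathrm iy)/(s+\mathrm iy)\to N[s,\zeta]$, by the Riemann--Lebesgue lemma. So \eqref{eq:H} implies $\rank\Pi N[s,\zeta]=k$. Proposition \ref{pr:atom} gives $U_0\in I+\W_0$ with $\det U_0=1$ and $\Pi U_0=\Pi N$. If $N=I$ we take $U_0=I$. Then
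$$
PU_0^{-1}\in\lambda\Pi+\J' .
$$

\emph{Step 2: a closed loop with finite spectrum.} The real matrix $P(\mu_i)U_0(\mu_i)^{-1}$ has a nonzero kernel, and $SL_n(\Rset)$ acts transitively on nonzero vectors. By Lemma \ref{le:basic}(c) there is $E\in I+\J$ with $\det E=1$ such that, for every $i$, the $i$th column of $PU_0^{-1}E$ vanishes at $\mu_i$. By Lemma \ref{le:basic}(b),
$$
\tilde P=PU_0^{-1}ED^{-1}\in\Pi+\J .
$$
We have $P=\tilde PDE^{-1}U_0$ and $\|DE^{-1}U_0\|\le C(1+|\lambda|)\e^{\kappa\rho}$. Hence (ii) shows that $\tilde P$ is nondegenerate. Let $\tilde U$ be its completion from Proposition \ref{pr:dist}, and put $\Delta_1=\tilde UDE^{-1}U_0$. Then
\begin{equation}\label{eq:D1}
\Pi\Delta_1=P,\qquad\Delta_1\in\lambda U_0+\J',\qquad\det\Delta_1=\prod_i(\lambda-\mu_i).
\end{equation}

\emph{Step 3: the left eigenvectors.} Choose nonzero real rows $w_i$ and $\omega_i$ with $w_iA^1=\mu_iw_i$ and $\omega_i\Delta_1(\mu_i)=0$. Split them as $(w_i',w_i'')$ and $(\omega_i',\omega_i'')$ into $k$ and $m$ components. Controllability of $(A^1,B)$ gives $w_i''\ne0$. Since $\rank P(\mu_i)=k$, also $\omega_i''\neq0$. Choose $T_i\in SL_m(\Rset)$ and $c_i\ne0$ with $w_i''T_i=c_i\omega_i''$, and then $Z_i$ with $w_i'+w_i''Z_i=c_i\omega_i'$. By Lemma \ref{le:basic}(c) there is $\Lambda\in I+\J$ such that
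$$
\det\Lambda=1,\qquad\Pi\Lambda=\Pi,\qquad\Lambda(\mu_i)=\begin{pmatrix}I_k&0\\ Z_i&T_i\end{pmatrix}.
$$
The matrix $\Delta_2=\Lambda\Delta_1$ has the properties \eqref{eq:D1}, and in addition $w_i\Delta_2(\mu_i)=0$.

\emph{Step 4: the factorization.} Let $S$ be the matrix with rows $w_i$, so that $S(\lambda I-A^1)=DS$. Put
$$
\Phi=(\lambda I-A^1)^{-1}\Delta_2=S^{-1}D^{-1}S\Delta_2 .
$$
The $i$th row of $S\Delta_2$ vanishes at $\mu_i$. So $\Phi\in U_0+\J$ by Lemma \ref{le:basic}(b), and $\det\Phi=1$. Since $\Pi A^1=\Pi A^0$, the first $k$ rows of
$$
\Delta-(\lambda I-A^0)\Phi\in\lambda(N-U_0)+\J'
$$
vanish. Its last $m$ rows form a feedback $F$ satisfying \eqref{eq:fact}. The additional statements about $F$ follow from the choice of $U_0$ and $\J$.

\medskip
(iii)$\Rightarrow$(iv) and (iii)$\Rightarrow$(v). Every real monic polynomial of degree $n$ is the characteristic polynomial of a matrix $A^0$ for which the first column of $B$ is cyclic. By \eqref{eq:fact}, $\det(\Delta-BF)=\det(\lambda I-A^0)$.

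\medskip
(iv)$\Rightarrow$(i). Extend $\varphi$ to a function in $H^1(-\infty,0)$ and put $\xi=\Phi\varphi$ for $t\le0$. Continue $\xi$ for $t>0$ as a trajectory of \eqref{eq:ode} which vanishes for $t\ge1$. The function $z=\Phi^{-1}\xi$ belongs to $H^1(\Rset)$. It equals $\varphi$ for $t\le0$, by causality. It vanishes after a time which depends only on the memory of $\Phi^{-1}$. Finally, $Pz=\Pi(\dot\xi-A^0\xi)=0$ for $t>0$, and the last $m$ components of $\Delta z$ give the control.

\medskip
(v)$\Rightarrow$(ii). Assign two polynomials $\chi_1,\chi_2$ without common zeros, by feedbacks $F^1,F^2$. If $|w|=1$ and $wB=0$, then $w(\Delta-BF^i)=w\Delta$. Hence
$$
|\chi_i(\lambda)|\le|w\Delta(\lambda)|\,\|\Delta(\lambda)-BF^i(\lambda)\|^{n-1}\le C\,|w\Delta(\lambda)|\,(1+|\lambda|)^{n-1}\e^{\kappa\rho(\lambda)} .
$$
As $|\chi_1|+|\chi_2|\ge c(1+|\lambda|)^n$, we obtain \eqref{eq:H}.
\end{proof}

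Once $F$ and $\Phi$ are fixed, the feedbacks $F+K\Phi$ with constant $K$ assign every characteristic polynomial of degree $n$. So the memory need not depend on the spectrum or on the decay rate. Other finite-dimensional results transfer in the same way.

\begin{corollary}
Let system \eqref{eq:sys} be exactly null controllable.
\begin{enumerate}
\item[(a)] \emph{(Modal controllability.)} For any $f_0,\dots,f_{n-1}\in\F$ there is a feedback $F$ with $\det(\Delta-BF)=\lambda^n+\sum_{j<n}\lambda^jf_j(\lambda)$.
\item[(b)] \emph{(Reduction to one input.)} For every nonzero $b$ in the range of $B$ there is a feedback such that the closed loop is exactly null controllable by a scalar input acting through $b$.
\item[(c)] \emph{(Flatness.)} There are a constant matrix $C^0$, a polynomial matrix $N^0$ and a change of variables $\Phi$ such that the formulas
$$
y=C^0\Phi z,\qquad z=\Phi^{-1}N^0(\dd/\dd t)\,y
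$$
give a bijection between the smooth trajectories of \eqref{eq:sys} on $\Rset$ and all functions $y\in C^\infty(\Rset;\Rset^m)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a) and (b), choose $A^0$ so that $(A^0,b)$ is a chain of $n$ integrators in suitable coordinates $\xi_1,\dots,\xi_n$. The additional scalar feedback $-\sum f_j\xi_{j+1}$ gives (a). The proof of (iv)$\Rightarrow$(i) gives (b). For (c), apply the Brunovsk\'y form \cite{Brunovsky} to \eqref{eq:ode}.
\end{proof}

We now turn to the rank conditions
\begin{enumerate}
\item[(R1)] $\rank\begin{pmatrix}\Delta(\lambda)&B\end{pmatrix}=n$ for all $\lambda\in\Cset$ (spectral controllability);
\item[(R2)] $\rank\begin{pmatrix}N[s,\zeta]&B\end{pmatrix}=n$ for all $s\in\Rset$ and $\zeta\in\hat\Gamma$.
\end{enumerate}
For one neutral delay these are the conditions of complete stabilizability found in \cite{RSB}. For retarded systems (R2) is void. We call a kernel \emph{piecewise exponential-polynomial} if, on each of finitely many intervals, it is a finite combination of functions $\theta^j\e^{\alpha\theta}$.

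\begin{corollary}\label{co:rank}
Suppose that $L$ is the sum of finitely many point delays and of an integral term with piecewise exponential-polynomial kernels. Then the statements of Theorem \ref{th:main} hold if and only if (R1) and (R2) hold. In particular, a system
$$
\dot z(t)=\sum_{j=0}^pA^{(j)}z(t-\tau_j)+Bu(t),
$$
with arbitrary $\tau_j\ge0$, is finite spectrum assignable by feedbacks of measure type if and only if it is spectrally controllable.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:H} implies (R1), and it implies (R2) by Step 1 above. We prove the converse by elimination, assuming again that $k=n-m\ge1$ and $B=\binom0{I_m}$.

The matrix $\Pi N$ is nondegenerate. On a half-plane $\real\lambda\ge-a$ this follows from (R2), compactness of $\hat\Gamma$, and the limit $N\to I$ as $\real\lambda\to+\infty$. Far to the left it holds because the first maximal minor is a nonzero exponential sum, dominated there by one term. Under our assumption $\|\Delta-\lambda N\|\le C\e^{h\rho}$. Therefore \eqref{eq:H} holds outside a region
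$$
\Omega=\{\lambda:\ |\lambda|\le C\e^{\kappa\rho(\lambda)}\}.
$$
In $\Omega$ the powers of $1+|\lambda|$ are bounded by exponentials of $\rho$. So it remains to prove there that $\sum|f_j|\ge c\,\e^{-\kappa\rho}$, where the $f_j$ are the maximal minors of $P$. For every $a$ the set $\Omega\cap\{\real\lambda\ge-a\}$ is compact, and (R1) applies on it.

Let $\Q$ be the ring of complex exponential sums with exponents in the group generated by all delays and break points. The ring $\Q[\lambda]$ is a unique factorization domain, and it contains the functions $p_0f_j$ for some polynomial $p_0\ne0$. By (R1) their greatest common divisor has finitely many zeros. By Hadamard's theorem and the linear independence of exponentials, it is a polynomial $p_1(\lambda)$, up to a unit. The quotients $p_0f_j/p_1$ are then coprime as polynomials in $\lambda$ over the field of quotients of $\Q$. Clearing denominators, we get
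$$
\sum_ja_jp_0f_j=p_1q,\qquad a_j\in\Q[\lambda],\quad 0\ne q\in\Q .
$$
For large $a$ we have $|p_1q|\ge c\,\e^{-\kappa\rho}$ on $\real\lambda\le-a$. Since $|a_jp_0|\le C\e^{\kappa\rho}$ in $\Omega$, the required bound follows.
\end{proof}

\section{Final observability and output feedback}\label{sec:obs}

Let the output of \eqref{eq:sys} be $y(t)=Hz(t)$, where $H$ is a nonzero real matrix of full row rank.

\begin{definition}
The system is \emph{exactly finally observable} if there are $T>h$ and $C$ such that every solution with $u=0$ satisfies
$$
\|z\|_{H^1(T-h,T)}\le C\|y\|_{H^1(0,T)} .
$$
\end{definition}

\begin{theorem}\label{th:obs}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] System \eqref{eq:sys} with the output $y=Hz$ is exactly finally observable.
\item[(ii)] There are $c,\kappa>0$ such that $|\Delta(\lambda)v|\ge c(1+|\lambda|)\e^{-\kappa\rho(\lambda)}|v|$ for all $\lambda\in\Cset$ and all $v\in\Cset^n$ with $Hv=0$.
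\item[(iii)] For every real $A^0$ such that $(H,A^0)$ is observable, there are a matrix $K\in\F$ and a change of variables $\Psi$ with $\Delta-KH=\Psi\cdot(\lambda I-A^0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). By \eqref{eq:right} we may assume $\real\lambda\le a$. Let $z_1$ be the solution with zero initial function and forcing term $\e^{\lambda t}\Delta(\lambda)v$. Then $\e^{\lambda t}v-z_1$ is a free solution with output $-Hz_1$. By (i) and \eqref{eq:wp},
$$
c(1+|\lambda|)\e^{-T\rho(\lambda)}|v|\le\|\e^{\lambda t}v\|_{H^1(T-h,T)}\le C\|z_1\|_{H^1(0,T)}\le C|\Delta(\lambda)v| .
$$

(ii)$\Rightarrow$(iii). Apply Theorem \ref{th:main} to $\Delta^{\mathsf T}$ and $H^{\mathsf T}$, and transpose \eqref{eq:fact}.

(iii)$\Rightarrow$(i). Let $\ell$ be the sum of the memories of $\Psi^{-1}$ and $K$, and let $T=\ell+h+1$. For $t>\ell$ a free solution satisfies
$$
\dot z-A^0z=-\Psi^{-1}Ky .
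$$
The norm of the right-hand side in $L_2(\ell,T)$ is at most $C\|y\|_{H^1(0,T)}$. Observability of $(H,A^0)$ then gives the same bound for $\|z\|_{H^1(\ell,T)}$.
\end{proof}

\begin{corollary}
Let the system be exactly null controllable and exactly finally observable, and let $\chi_1,\chi_2$ be real monic polynomials of degree $n$. There are matrices $F,K\in\F$ such that the output feedback
$$
\Delta\tilde z=Bu+K(H\tilde z-y),\qquad u=F\tilde z,
$$
gives a closed loop with characteristic function $\chi_1\chi_2$.
\end{corollary}

\begin{proof}
For $e=\tilde z-z$ the closed loop reads $(\Delta-BF)z=BFe$ and $(\Delta-KH)e=0$. Apply Theorems \ref{th:main} and \ref{th:obs}.
\end{proof}

\section{Examples}\label{sec:ex}

The first example displays the normal form. The other two show that the class of feedbacks and the assumption of Corollary \ref{co:rank} reflect real obstructions. In all of them $n=2$, and the second equation is $\dot z_2=u$.

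\subsection*{Example 1.}
Let $\dot z_1(t)=\sigma(t-1)$, where $\sigma=z_1+z_2$. Put
$$
\xi_1=z_1+\int_{t-1}^t\sigma,\qquad\xi_2=z_2-\int_{t-1}^t\sigma,\qquad u(t)=\sigma(t)-\sigma(t-1)+v(t).
$$
Then $\dot\xi_1=\xi_1+\xi_2$ and $\dot\xi_2=v$. Since $\sigma=\xi_1+\xi_2$, the inverse change of variables also has memory $1$.

\subsection*{Example 2.}
Let
$$
\dot z_1(t)=\dot z_1(t-1)-\dot z_2(t-1)+2\dot z_2(t-\sqrt2)+z_2(t).
$$
With $w_1=\e^{-\lambda}$ and $w_2=\e^{-\sqrt2\lambda}$ we have
$$
\Pi N=(1-w_1,\ w_1-2w_2),\qquad P=\lambda\Pi N-(0,1).
$$
The first entry of $P$ vanishes only for $\lambda\in2\pi\mathrm i\mathbb Z$. At these points the second entry equals $-1$ or has modulus at least $|\lambda|-1>0$. The row $\Pi N$ vanishes only for $(w_1,w_2)=(1,1/2)$, and there $|w_2|\ne|w_1|^{\sqrt2}$. So (R1) and (R2) hold, and the system reduces to a double integrator.

No feedback with finitely many terms in the sum \eqref{eq:fb} makes the characteristic function a polynomial. Indeed, the neutral part of such a closed loop would be a matrix of finite exponential sums, with first row $\Pi N$ and determinant $1$. Take an additive map $\alpha:\Rset\to\Rset$ with $\alpha(1)=0$ and $\alpha(\sqrt2)=1$. The substitution $\e^{-\gamma\lambda}\mapsto2^{-\alpha(\gamma)}$ is a ring homomorphism on finite sums, and it annihilates $\Pi N$. This is a contradiction.

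\subsection*{Example 3.}
The zeros $\lambda_j$, $j\in\mathbb Z$, of $f(\lambda)=\lambda-\e^{-\lambda}$ are simple, and $|\lambda_j|\asymp1+|j|$. Let $c_j>0$ depend only on $|\lambda_j|$, with $\sum c_j|\lambda_j|<\infty$. Consider the retarded equation
$$
\dot z_1(t)=z_1(t-1)+\Bigl(\sum_jc_j\Bigr)z_2(t)+\int_0^1\Bigl(\sum_jc_j\lambda_j\e^{\lambda_js}\Bigr)z_2(t-s)\dd s .
$$
Then $P=(f,-g)$ with $g(\lambda)=\sum_jc_jf(\lambda)/(\lambda-\lambda_j)$. Since $g(\lambda_j)=c_j(1+\lambda_j)\ne0$, condition (R1) holds, and the system is completely stabilizable by \cite{RSB}. Note that $\e^{\rho(\lambda_j)}=|\lambda_j|$ for large $|j|$.

For $c_j=\exp(-|\lambda_j|^2)$, inequality \eqref{eq:H} fails along the sequence $\lambda_j$. The system is neither finite spectrum assignable nor null controllable. So for general kernels, complete stabilizability cannot be added to the list in Theorem \ref{th:main}.

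For $c_j=|\lambda_j|^{-p}$ with $p\ge3$, inequality \eqref{eq:H} holds. Where $|f|\ge1$ this follows from $|f|\ge|\lambda|-\e^\rho$, and for bounded $\lambda$ it follows from (R1). If $|f(\lambda)|\le1$ and $|\lambda|$ is large, then $\e^{\rho(\lambda)}\asymp|\lambda|\asymp|f'(\lambda)|$, and some $\lambda_j$ lies within $C|f(\lambda)|/|\lambda|$ of $\lambda$. As $|g'|\le C\e^\rho$, we get
$$
|f(\lambda)|+|g(\lambda)|\ge c|g(\lambda_j)|\ge c|\lambda|\e^{-p\rho(\lambda)} .
$$
Suppose now that a feedback $(\phi_1,\phi_2)$ of memory $\ell$ assigns a polynomial $\chi$. Then
$$
c|\lambda_j|^{p+1}\le|\chi(\lambda_j)/g(\lambda_j)|=|\phi_1(\lambda_j)|\le C|\lambda_j|^{1+\ell}
$$
for large $|j|$, so $\ell\ge p$. The memory cannot be bounded in terms of $n$ and $h$ alone.

\section{Conclusion}

For systems \eqref{eq:sys} with $H^1$ initial states, exact null controllability, finite spectrum assignability and reducibility to a controllable system without delays are the same property. Under feedbacks and changes of variables of finite memory, together with constant changes of coordinates, a null controllable system has no invariants other than $n$ and $m$.

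The construction does not give the least possible memory. It does not cover systems whose neutral term contains infinitely many point delays or a singular measure. We have not studied robustness with respect to the delays, which is a known difficulty whenever a feedback modifies the neutral term \cite{HVL}.

\end{document}
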